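\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\begin{center}
{\large\bf Estimating a Lipschitz force at small mass: Gaussian tails of the Smoluchowski law suffice in dimension two but not in dimension three}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask when a force parameter can be estimated from the long-time motion of a particle of fixed small mass, if ergodicity is assumed only for its Smoluchowski-Kramers approximation. The force is globally Lipschitz, the parameter is identifiable, and friction and noise are constant scalars. In the plane we prove that uniform Gaussian tails of the limiting stationary law make Newton's equation ergodic and the parameter estimable at every small mass. An example shows that no moment of the form $\E e^{o(|x|^2)}$ can replace this condition. In every dimension $d\geq3$ we construct a smooth force whose Smoluchowski law has Gaussian tails, although Newton's equation is transient at every small mass and no estimator is consistent, even from the continuous trajectory.
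\end{abstract}

\section{Introduction}
We study the long-time limit of parameter estimation based on the Smoluchowski-Kramers approximation. On bounded time intervals, this approximation replaces Newton's equation for a light particle by a first order equation \cite{Nelson,Freidlin}. He, Duan and Cheng \cite{HDC} fit the first order equation to the observed positions by least squares. They prove consistency when the force is Lipschitz and the first order equation is ergodic with more than sixteen moments. Their proof lets the mass tend to zero first and the sample size tend to infinity afterwards. In an experiment, however, the mass stays fixed while the record grows.

In this paper we determine which moment conditions allow the observation time to tend to infinity first. The answer depends on the dimension $d$. For $d=1$ nothing need be added to the assumptions of \cite{HDC}, since the classical Gibbs measure is available. In higher dimensions we prove the following, always under those assumptions.
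\begin{itemize}
\item For $d=2$, a bound on $\E e^{c_0|x|^2}$ under the Smoluchowski stationary law, uniform in the parameter, is enough. Newton's equation is then ergodic at each small mass and a consistent estimator exists. The long-time error of least squares with step $\Delta$ and mass $\mu$ vanishes as $\Delta+\mu/\Delta\to0$ (Theorem \ref{positive}).
\item For $d=2$, no moment $\E e^{\omega(|x|)}$ with $\omega(r)=o(r^2)$ is enough. At every positive mass, the laws of the entire trajectory can be equivalent for all parameter values (Theorem \ref{plane}).
\item For $d\geq3$, Gaussian tails are not enough. At every small mass Newton's equation can be transient, with no consistent estimator (Theorem \ref{space}). A Lipschitz force cannot produce tails lighter than Gaussian.
\end{itemize}

The closest earlier results concern the stationary small mass limit. Monmarch\'e and Ramil \cite{MR} treat the torus, and remark that their proof extends to forces with $x\cdot b(x)\leq-c|x|^2$ at infinity. Liu, Liu and Xu \cite{LLX} assume this kind of dissipativity. Xie and Zhang \cite{XZ} exchange the two limits for general multiscale systems, under hypotheses that include uniform moment bounds for the unreduced system. These papers give convergence rates, which we do not. Dissipativity implies Gaussian tails, and our planar theorem uses only the tails. Our examples show that, in general, stability of the unreduced system does not follow from moments of its limit. The need to sample more slowly than the fast time scale is known from \cite{PS,PPS}.

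The planar proof uses the Freidlin-Wentzell description of stationary laws \cite{FW} and a Sard-type lemma in the manner of Bates \cite{Bates}. The link between Sard's theorem and uniqueness for stationary Hamilton-Jacobi equations appears in Fathi, Figalli and Rifford \cite{FFR}. Both examples use the familiar expulsion of inertial particles from vortices \cite{Maxey}. The second bends a vortex along a curve of the kind constructed by Whitney \cite{Whitney} and Assouad \cite{Assouad}.

\section{Settings and assumptions}
Consider Newton's equation $\mu\ddot x=b(x,\vartheta)-\gamma\dot x+\sigma\dot W$ in $\R^d$, with positive constants $\mu,\gamma,\sigma$. Replacing $x$ by $\gamma x/\sigma$ and $\mu$ by $\mu/\gamma$, and rescaling $b$, we may take $\gamma=\sigma=1$. The equation becomes
\begin{equation}\label{N}
dx=v\,dt,\qquad \mu\,dv=(b(x,\vartheta)-v)\,dt+dW,
\end{equation}
and its Smoluchowski equation is
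\begin{equation}\label{S}
dX=b(X,\vartheta)\,dt+dW.
\end{equation}
The initial state is arbitrary and independent of $W$. In the variables $p=\mu v$ and $y=x+p$ we have
\begin{equation}\label{yp}
dy=b(x,\vartheta)\,dt+dW,\qquad
p(t)=e^{-t/\mu}p(0)+\int_0^te^{-(t-s)/\mu}\,dy(s).
\end{equation}

We impose the assumptions of \cite{HDC} at every possible true value $\vartheta^0$.
\begin{itemize}
\item[A1.] The parameter set $\Theta\subset\R$ is compact.
\item[A2.] Each $b(\cdot,\vartheta)$ is $L$-Lipschitz with $|b(0,\vartheta)|\leq L$, and $|b(x,\vartheta)-b(x,\vartheta')|\leq C(x)|\vartheta-\vartheta'|$ for a continuous function $C(x)$.
\item[A3.] Equation \eqref{S} has an invariant probability $\pi_\vartheta$, under which $|x|$ and $C(x)$ have finite moments of some order $m>16$.
\item[A4.] If $\vartheta\neq\vartheta'$, then $b(\cdot,\vartheta)\neq b(\cdot,\vartheta')$.
\end{itemize}
The additional condition that we examine is the following.
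\begin{itemize}
\item[G.] There are $c_0,M_0>0$ such that $\int e^{c_0|x|^2}d\pi_\vartheta\leq M_0$ for all $\vartheta$.
\end{itemize}
This integral cannot be finite for every $c_0$. Otherwise the identity $W(1)=X(1)-X(0)-\int_0^1b(X,\vartheta)dt$, for stationary $X$, and Jensen's inequality would give $\E e^{c|W(1)|^2}<\infty$ for every $c$.

For a step $\Delta>0$ put $x_k=x(k\Delta)$. The least squares estimator $\vartheta_n^{\mu,\Delta}$ is a minimizer on $\Theta$ of the objective function of \cite{HDC},
\begin{equation}\label{F}
F_n(\vartheta)=\frac1\Delta\sum_{k=1}^n|x_k-x_{k-1}-\Delta\,b(x_{k-1},\vartheta)|^2 .
\end{equation}
{\bf We ask whether this estimator, or any other, recovers $\vartheta^0$ when the observation time tends to infinity before the mass tends to zero.}

We write $P_t$ for the transition kernel of \eqref{N}, and record some standard facts.
\begin{Lemma}\label{basic}
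Let $\mu,t>0$, and consider Lipschitz forces.
\begin{itemize}
\item[(i)] For a common initial law, any two forces give equivalent path laws on $[0,t]$.
\item[(ii)] Each $P_t(z,\cdot)$ is equivalent to Lebesgue measure. If $K$ is compact and $D$ is open and nonempty, then $\inf_{z\in K}P_t(z,D)>0$.
\item[(iii)] The kernel $P_t$ has at most one invariant probability. If there is one, it is invariant for all times, and the ergodic theorem holds from every initial state, for the process and for its equally spaced samples.
\end{itemize}
The same statements hold for \eqref{S}.
\end{Lemma}
\begin{proof}
Part (i) is Girsanov's theorem for nonexplosive equations. The transition law for $b=0$ is a nondegenerate Gaussian, so (i) and the Feller property give (ii). Mutually equivalent transition laws give uniqueness and ergodicity. If $\Pi$ is $P_t$-invariant, so is $\Pi P_s$, and hence $\Pi P_s=\Pi$. The ergodic theorem holds from Lebesgue almost every state, and so from every state after one step.
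\end{proof}

We also use the stationary Fokker-Planck equation in the following form. If $b$ is smooth and Lipschitz, $U$ is smooth, $e^{-2U}$ is integrable and
\begin{equation}\label{FP}
\dv\big(e^{-2U}(b+\nabla U)\big)=0,
\end{equation}
then the invariant density of \eqref{S} is proportional to $e^{-2U}$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

\section{Consistency}
We first show that, in the plane, Gaussian tails pass from \eqref{S} to \eqref{N}. The dimension enters only through the next lemma, a form of the argument in \cite{Bates}.

\begin{Lemma}\label{sard}
Let $A\subset\R^2$, and let $h:A\to\R$ satisfy $|h(x)-h(x')|\leq C|x-x'|^2$. Then $h(A)$ has Lebesgue measure zero.
\end{Lemma}
\begin{proof}
Extending $h$ to the closure and localizing, we may assume that $A$ is compact. The part of $A$ in a square of side $r$ is mapped into an interval of length $2Cr^2$. Thus null sets have null images, and it suffices to treat the density points of $A$.

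Fix an integer $m$ and a density point $x$. For small $r$, every point of the disc $B(x,r)$ is within $r/m$ of $A$. Any $x'\in A\cap B(x,r)$ can then be reached from $x$ through points of $A$, in $m$ steps of length at most $3r/m$. Hence $|h(x')-h(x)|\leq9Cr^2/m$. By Vitali's lemma, the density points are covered by such discs with radii $r_i\leq1$ and with the discs $B(x_i,r_i/5)$ disjoint. Then $\sum r_i^2$ is bounded independently of $m$, so the image has outer measure $O(1/m)$.
\end{proof}

\begin{Lemma}\label{tails}
Let $d=2$ and $0<c<c_0$. There are $\mu_0,R_0>0$, depending only on $L,c,c_0,M_0$, with the following property. Suppose that $b$ is $L$-Lipschitz, $|b(0)|\leq L$, and \eqref{S} has an invariant probability $\pi$ with $\int e^{c_0|x|^2}d\pi\leq M_0$. Then for $\mu\leq\mu_0$ equation \eqref{N} has an invariant probability $\Pi^\mu$, and
$$\Pi^\mu(|y|+|p|>R)\leq e^{-cR^2}\qquad\mbox{for all }R\geq R_0.$$
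\end{Lemma}

We use Schilder's theorem, the contraction principle, and two further facts about the large deviation principle (LDP). An exponentially tight sequence of laws on a Polish space has a subsequence satisfying an LDP with a good rate function. Exponentially equivalent sequences satisfy the same such LDP. See \cite[Lemma 4.1.23 and Theorem 4.2.13]{DZ}.

\begin{proof}
{\it Step 1. A chain with resets.} Write $z=(y,p)$ and $\|z\|=|y|+|p|$. Define a chain on $\{\|z\|\leq N\}$ by running \eqref{N} for unit time, and resetting the result to $0$ if its norm exceeds $N$. The set $\{\|z\|=N\}$ is null for $P_1$, so this is a Feller chain on a compact set. Let $\nu_{\mu,N}$ be an invariant law. We claim that, for suitable $\mu_0$ and $R_0$,
\begin{equation}\label{claim}
\nu_{\mu,N}(\|z\|>R)\leq e^{-cR^2}\qquad(\mu\leq\mu_0,\ R\geq R_0,\ N\geq1).
\end{equation}
The lemma follows from this claim. Indeed, the laws are then tight as $N\to\infty$, the probability of a reset tends to zero, and any weak limit is $P_1$-invariant and obeys the same bound.

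Suppose the claim is false. Then there are admissible forces $b_k$, masses $\mu_k\to0$ and numbers $N_k$ for which the bound fails at some radius at least $k$. All such radii are at most $N_k$. Choosing one close to their supremum, we obtain $R_k\to\infty$ with
\begin{equation}\label{last}
\nu_k(\|z\|>R_k)>e^{-cR_k^2},\qquad
\nu_k(\|z\|>R)\leq e^{-cR^2}\quad(R\geq R_k+1).
\end{equation}
Along a subsequence, $N_k/R_k\to\rho\in[1,\infty]$. Put $\ell_k=N_k/\rho$ if $\rho<\infty$ and $\ell_k=R_k$ otherwise, so that $\ell_k/R_k\to1$. From now on all states are divided by $\ell_k$. The $y$-component of the reset chain then stays in $B=\{y\in\R^2:|y|\leq\rho\}$.

\smallskip
{\it Step 2. Rate functions.} Along a further subsequence, the rescaled forces $b_k(\ell_k\cdot)/\ell_k$ converge locally uniformly to an $L$-Lipschitz field $b_\infty$ with $b_\infty(0)=0$. Let $\Phi$ be the time one map of its flow, and set
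$$S(x,x')=\inf\Big\{\frac12\int_0^1|\dot\xi-b_\infty(\xi)|^2dt:\ \xi(0)=x,\ \xi(1)=x'\Big\}.$$
Adding affine functions of time to a path shows that $\sqrt S$ is Lipschitz. Together with Gronwall's inequality, this gives
\begin{equation}\label{cost}
S(x,x')\asymp|x'-\Phi(x)|^2.
\end{equation}
The rescaled laws $\pi_k$ and $\nu_k$ are exponentially tight at speed $\ell_k^2$, by the hypothesis and \eqref{last}. We may therefore assume that both satisfy an LDP. Let $V$ be the rate function of $\pi_k$, and $\Lambda$ that of the $y$-marginal of $\nu_k$. Both have compact sublevel sets. Moreover $V(x)\geq c_0|x|^2$, and hence $V(0)=0$.

Call the solution of \eqref{N} started from $\nu_k$, without resets, the free process. Let the initial state and the driving path range over compact sets. By \eqref{yp}, integration by parts and Gronwall's inequality, $\int_0^l|p|dt\to0$ and $p(1)\to0$ uniformly on these sets. So $y$ converges uniformly on them to the solution of the first order equation with force $b_\infty$. By exponential tightness and contraction, the values $(y_0,\dots,y_l)$ of the free process at integer times satisfy an LDP with rate
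\begin{equation}\label{rate}
\Lambda(y_0)+\sum_{j=1}^lS(y_{j-1},y_j),
\end{equation}
and $\P(|p(1)|>\varepsilon)$ is superexponentially small for each $\varepsilon>0$. The stationary solution of \eqref{S} satisfies the same LDP with $V$ in place of $\Lambda$.

Stationarity gives $V(x')=\inf_x[V(x)+S(x,x')]$. Thus $V$ is finite and continuous. The function $Q(x')=\inf_x[\Lambda(x)+S(x,x')]$ is also finite and continuous, and we check that $\Lambda=Q$ on $B$. Away from $0$, the measure $\nu_k$ is the law of the free state at time one, restricted to $\{\|z\|\leq N_k/\ell_k\}$. Hence $\Lambda\geq Q$ on $B\setminus\{0\}$, with equality at interior points because $p(1)$ is negligible. Lower semicontinuity then gives $\Lambda\leq Q$ on all of $B$. Finally $Q(0)\leq\Lambda(0)$, since $S(0,0)=0$. Therefore $\Lambda$ is continuous on $B$, and
\begin{equation}\label{sub}
V(x')\leq V(x)+S(x,x'),\qquad \Lambda(x')\leq\Lambda(x)+S(x,x')\qquad(x,x'\in B).
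\end{equation}

Put $h=\Lambda-V$ on $B$. Since $p$ is also negligible under $\nu_k$, the first inequality in \eqref{last} gives $\inf_{|x|\geq1-\varepsilon}\Lambda(x)\leq c$ for every $\varepsilon\in(0,1)$. As $c<c_0$, there is $x_*\in B$ with
$$h(x_*)<0\leq h(0).$$

\smallskip
{\it Step 3. A level of $h$ that is crossed quickly.} Let $A$ be the set of recurrent points of $\Phi$ whose forward orbits lie in $B$. By \eqref{sub}, $V$ and $\Lambda$ do not increase along these orbits. By recurrence they are constant along them. Thus for $x,x'\in A$,
$$V(x')=V(\Phi x')\leq V(x)+S(x,\Phi x')\leq V(x)+C|x-x'|^2,$$
and likewise for $\Lambda$. By Lemma \ref{sard}, we can choose $a\in(h(x_*),h(0))$ outside $h(A)$. Every nonempty compact forward invariant set contains a recurrent point. Hence $\{h=a\}$ contains no bounded forward orbit.

Fix $M>V(x_*)+S(x_*,0)+|a|$, and let $K=\{x\in B:\min(V,\Lambda)(x)\leq M\}$. By compactness, orbit segments in $K\cap\{h=a\}$ have bounded length. By \eqref{cost}, all sequences of some fixed length in this set have cost $\sum S(y_{j-1},y_j)$ at least a positive constant. The same remains true in $K\cap\Sigma$, where
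$$\Sigma=\{x\in B:|h(x)-a|\leq\varepsilon\}$$
and $\varepsilon$ is small. We also require $h(x_*)<a-\varepsilon$ and $a+\varepsilon<h(0)$. For a large integer $t$, every sequence of $t$ points in $K\cap\Sigma$ then costs at least $M$. Consequently both the stationary Smoluchowski chain and the stationary reset chain satisfy
\begin{equation}\label{slab}
\P(y_1,\dots,y_t\in\Sigma)\leq\exp\{-\ell_k^2(M+o(1))\}.
\end{equation}
Here a visit to $B\setminus K$ is bounded by the stationary LDP. A sequence in $K\cap\Sigma$ is bounded by its cost, and it involves no reset because $0\notin\Sigma$.

\smallskip
{\it Step 4. Balance of crossings.} The complement of $\Sigma$ is the union of
$$O_1=\{x\in B:h<a-\varepsilon\}\ni x_*,\qquad O_2=\{x\in B:h>a+\varepsilon\}\cup B^c\ni0.$$
For $\{i,j\}=\{1,2\}$ define
$$H_{ij}=\inf\Big\{V(y_0)+\sum_{m=1}^lS(y_{m-1},y_m):\ l\geq1,\ y_0\in O_i,\ y_l\in O_j\Big\}.$$
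Each $O_i$ lies in the closure of its interior. By continuity, the infima are unchanged when the sets are replaced by their interiors or closures. Note that $H_{12}<M-|a|$.

In a stationary sequence, say that a crossing $i\to j$ starts at time $m$ if $y_m\in O_i$ and the next visit to $O_1\cup O_2$ is in $O_j$. The two kinds of crossing alternate. They therefore have the same probability $J$ of starting at time $0$. For either order of $i,j$ and any $l\geq1$,
\begin{align}
J&\geq l^{-1}\,\P(y_0\in O_i,\ y_m\in O_j\mbox{ for some }m\leq l),\label{Jlow}\\
J&\leq\sum_{m=1}^t\P(y_0\in O_i,\ y_1,\dots,y_{m-1}\in\Sigma,\ y_m\in O_j)+\P(y_1,\dots,y_t\in\Sigma).\label{Jup}
\end{align}
For the Smoluchowski chain, apply \eqref{Jlow} to $2\to1$ and \eqref{Jup} to $1\to2$. The LDP and \eqref{slab} give $\min(H_{12},M)\leq H_{21}$, that is,
\begin{equation}\label{bal}
H_{12}\leq H_{21}.
\end{equation}

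Now drive the reset chain and the free process with the same noise. If the free process goes from $O_1$ to $O_2$ in $l$ steps, the reset chain visits $O_2$ by time $l$, because any reset lands in $O_2$. Since $\Lambda\leq V+a-\varepsilon$ on $O_1$, \eqref{rate} and \eqref{Jlow} give, for the reset chain,
$$J\geq\exp\{-\ell_k^2(H_{12}+a-\varepsilon+o(1))\}.$$
A crossing $2\to1$ of this chain contains no reset. It starts in $O_2\cap B$, where $\Lambda\geq V+a+\varepsilon$. So \eqref{Jup} gives
$$J\leq\exp\{-\ell_k^2(\min(H_{21}+a+\varepsilon,M)+o(1))\}.$$
As $H_{12}+a-\varepsilon<M$, we obtain $H_{21}+2\varepsilon\leq H_{12}$. This contradicts \eqref{bal}, and \eqref{claim} is proved.
\end{proof}

\begin{Theorem}\label{positive}
Assume A1--A4. Suppose that $d=1$, or that $d=2$ and G holds. There is $\mu_0>0$ such that the following hold for every true value $\vartheta^0$ and all $\mu\leq\mu_0$.
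\begin{itemize}
\item[(a)] Equation \eqref{N} has a unique invariant probability. Its position marginal $\pi^\mu$ converges weakly to $\pi_{\vartheta^0}$ as $\mu\to0$.
\item[(b)] An estimator depending on $\mu$ and $(x(t))_{t\leq T}$ converges almost surely to $\vartheta^0$ as $T\to\infty$.
\item[(c)] There are deterministic numbers $\varepsilon(\mu,\Delta)$, tending to zero as $\Delta+\mu/\Delta\to0$, such that
$$\limsup_{n\to\infty}|\vartheta_n^{\mu,\Delta}-\vartheta^0|\leq\varepsilon(\mu,\Delta)\qquad\mbox{a.s.}$$
\end{itemize}
\end{Theorem}
\begin{proof}
(a) Write $b_\vartheta=b(\cdot,\vartheta)$. If $d=1$, then $b_{\vartheta^0}=-U'$, the density of $\pi_{\vartheta^0}$ is proportional to $e^{-2U}$, and $e^{-2U(x)-\mu v^2}$ is an invariant density of \eqref{N} up to normalization. If $d=2$, we apply Lemma \ref{tails}. In both cases, for $\mu\leq\mu_0\leq1$, the stationary process has $\E|x|^2\leq C$ and $\E|p|^2<\infty$. Stationarity and \eqref{yp} give
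\begin{equation}\label{mom}
\E|p|^2\leq C\mu,\qquad \E|x(t)-x(0)|^2\leq C(t+\mu)\quad(t\leq1).
\end{equation}
If $X$ solves \eqref{S} from $y(0)$ with the same noise, then $|y(1)-X(1)|\leq Le^L\int_0^1|p|dt$. Hence every weak limit point of the tight family $\pi^\mu$ is invariant for \eqref{S} at time one, and equals $\pi_{\vartheta^0}$.

(b) The process $y=x+\mu\dot x$ is observed. Let $D_j$ enumerate the balls with rational centers and radii. By the ergodic theorem and the strong law for martingales, almost surely and uniformly in $\vartheta$,
$$m_j(T,\vartheta)=\frac1T\int_0^T1_{D_j}(x)\,(dy-b_\vartheta(x)dt)\longrightarrow\int_{D_j}(b_{\vartheta^0}-b_\vartheta)\,d\pi^\mu.$$
By A4 and Lemma \ref{basic}, all these limits vanish only at $\vartheta^0$. A minimizer of $\sum_j2^{-j}\min(1,|m_j(T,\vartheta)|)$ is therefore strongly consistent.

(c) Continuity in $\vartheta$ and linear growth in $x$ allow us to use the uniform ergodic theorem. Almost surely, $(F_n(\vartheta)-F_n(\vartheta^0))/(n\Delta)$ converges uniformly to $K(\vartheta)-K(\vartheta^0)$, where
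$$K(\vartheta)=\E|b_\vartheta(x(0))|^2-\frac2\Delta\,\E\,b_\vartheta(x(0))\cdot(x(\Delta)-x(0))$$
is computed under the stationary law. Put $q=\E\,b_\vartheta(x(0))\cdot p(0)$. By \eqref{yp},
$$\E\,b_\vartheta(x(0))\cdot p(t)=e^{-t/\mu}q+O(\mu).$$
By stationarity and \eqref{mom}, $q=\E\,b_\vartheta(x(\mu))\cdot p(\mu)=e^{-1}q+O(\mu)$, so $q=O(\mu)$. Substituting $x=y-p$ in the increment, we find, uniformly in $\vartheta$ and for $\Delta\leq1$,
$$K(\vartheta)-K(\vartheta^0)=\int|b_\vartheta-b_{\vartheta^0}|^2d\pi^\mu+O\big(\sqrt{\Delta+\mu}+\mu/\Delta\big).$$
By (a), A4 and compactness, the integral is bounded away from zero for small $\mu$ when $\vartheta$ is outside a fixed neighborhood of $\vartheta^0$. Thus the minimizers of $K$ approach $\vartheta^0$ as $\Delta+\mu/\Delta\to0$. Almost surely, every limit point of $\vartheta_n^{\mu,\Delta}$ is such a minimizer.
\end{proof}

\section{Two examples}
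In both examples $\Theta=[0,1]$ and
\begin{equation}\label{model}
b(x,\vartheta)=b_0(x)+\vartheta g(x).
\end{equation}
The fields $b_0$ and $g$ are smooth with bounded derivatives of all positive orders, and $g\not\equiv0$ is bounded. They do not depend on $\mu$. The invariant law $\pi$ of \eqref{S} does not depend on $\vartheta$ and has all moments. Hence A1--A4 hold.

We fix any initial law that does not depend on $\vartheta$, for instance $x(0)\sim\pi$ with a given $v(0)$. Let $\P_\vartheta^\mu$ be the law of the entire trajectory $(x(t))_{t\geq0}$. A lower bound for these laws applies to every sampling design.

To remove the white noise from \eqref{N}, let $\mu\,d\eta=-\eta\,dt+dW$ with $\eta(0)=0$, and put $\bar v=v-\eta$. Then
\begin{equation}\label{ode}
\dot x=\bar v+\eta,\qquad \mu\dot{\bar v}=b(x,\vartheta)-\bar v.
\end{equation}
An Ornstein-Uhlenbeck process almost surely grows more slowly than any power. So for each $\mu,\epsilon>0$ there is $K$ such that, with probability at least $1/2$,
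\begin{equation}\label{quiet}
|\eta(t)|\leq K(1+t)^\epsilon\qquad\mbox{for all }t\geq0.
\end{equation}

The first example shows that the exponent in condition G cannot be lowered.

\begin{Theorem}\label{plane}
Let $d=2$, and let $\omega\geq0$ be nondecreasing with $\omega(r)=o(r^2)$. There is a model \eqref{model} with $\int e^{\omega(|x|)}d\pi<\infty$ such that the following hold for every $\mu>0$ and every true value.
\begin{itemize}
\item[(a)] Almost surely, $|x(t)|$ grows exponentially.
\item[(b)] The laws $\P^\mu_\vartheta$, $\vartheta\in[0,1]$, are mutually equivalent. In particular, no estimator is consistent.
\item[(c)] If $6\mu\leq\Delta\leq1$, then almost surely $\vartheta_n^{\mu,\Delta}=0$ for all large $n$.
\end{itemize}
\end{Theorem}
\begin{proof}
Choose a smooth nonincreasing function $k(r)\to0$, constant near $0$ and with bounded derivatives, such that $k(r)r^2\geq\omega(r)+r$ for $r\geq1$. Put $U(x)=\int_0^{|x|}(|x|-r)k(r)dr$. Then $2U(x)\geq k(|x|)|x|^2$ and $\nabla U=o(|x|)$. Identify $\R^2$ with $\mathbb C$, and set
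$$b_0(x)=-\nabla U(x)+ix,\qquad g(x)=\frac{ix}{1+|x|^2}.$$
Equation \eqref{FP} holds for every $\vartheta$, so $\pi$ has the required moment. We have $b=ix+f(x)$ with $f=o(|x|)$.

The roots of $\mu\lambda^2+\lambda=i$ are $\lambda_{1,2}=(-1\pm\sqrt{1+4i\mu})/(2\mu)$. Thus $\kappa=\operatorname{Re}\lambda_1>0$ and $\operatorname{Re}\lambda_2<-\kappa$. Let $E$ be the shift invariant event that
\begin{equation}\label{spiral}
t^{-1}\log|x(t)|\to\kappa,\qquad x(t+s)/x(t)\to e^{\lambda_1s}\quad\mbox{for every }s>0.
\end{equation}
We show that $\P(E)=1$.

Put $\zeta_1=v-\lambda_2x$, $\zeta_2=v-\lambda_1x$ and $\xi_j=\zeta_j-\eta$. Then $x=(\xi_1-\xi_2)/(\lambda_1-\lambda_2)$, and \eqref{ode} gives
$$\dot\xi_j=\lambda_j\xi_j+e_j,\qquad e_j=f(x)/\mu-\lambda_{3-j}\eta,\qquad
|e_j|\leq\frac\kappa8(|\xi_1|+|\xi_2|)+C(1+|\eta|).$$
Start in $D=\{|\zeta_1|\geq\max(|\zeta_2|,R)\}$, where $R$ is large, and assume \eqref{quiet} with $\epsilon=1$. As long as $|\xi_1|\geq\max(|\xi_2|,Re^{\kappa t/2})$, we have $|e_j|<\kappa|\xi_1|/2$. Then $|\xi_1|$ grows at a logarithmic rate above $\kappa/2$, while $|\xi_2|$ decreases whenever $|\xi_2|=|\xi_1|$. So the inequality persists for all time. It follows that $e_j=o(|\xi_1|)$, that $\dot\xi_1/\xi_1\to\lambda_1$, and that
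$$\frac d{dt}\frac{\xi_2}{\xi_1}=(\lambda_2-\lambda_1)\frac{\xi_2}{\xi_1}+o(1).$$
Hence $\xi_2/\xi_1\to0$ and \eqref{spiral} holds. Thus $\P_z(E)\geq1/2$ for initial states $z\in D$.

We also have $d\zeta_2=\lambda_2\zeta_2dt+(f\,dt+dW)/\mu$. For large $R$, the drift of $|\zeta_2|^2$ is at most $-1$ on $\{|\zeta_2|>\max(|\zeta_1|,R)\}$. From any state, the process therefore reaches $D$ or the compact set $\{|\zeta_1|,|\zeta_2|\leq R\}$ in finite time. By Lemma \ref{basic}(ii), $\inf_z\P_z(E)>0$. L\'evy's zero-one law now gives $\P(E)=1$, which proves (a).

By (a), $\int_0^\infty|g(x(t))|^2dt<\infty$ almost surely under every parameter. The Girsanov density between two parameters thus has a finite positive limit under both laws, so the laws are equivalent. Equivalent laws have the same limits in probability, and (b) follows.

For (c), \eqref{F} and \eqref{spiral} give, uniformly in $\vartheta$,
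$$\frac1nF_n'(\vartheta)=-\frac2n\sum_{k=1}^ng(x_{k-1})\cdot\big(x_k-x_{k-1}-\Delta b(x_{k-1},\vartheta)\big)\longrightarrow2\big(\Delta-\operatorname{Im}e^{\lambda_1\Delta}\big).$$
Write $\lambda_1=\kappa+i\tau$. The equation for $\lambda_1$ reads $\tau(1+2\mu\kappa)=1$ and $\kappa=\mu(\tau^2-\kappa^2)$. Hence $0<\tau<1$ and $\kappa<\mu$. For $6\mu\leq\Delta\leq1$,
$$\operatorname{Im}e^{\lambda_1\Delta}<e^{\mu\Delta}\sin\Delta\leq\Delta e^{\mu\Delta-\Delta^2/6}\leq\Delta.$$
So $F_n$ is eventually strictly increasing on $[0,1]$.
\end{proof}

In three dimensions, a potential of quadratic growth can have a valley that winds so much that its slope tends to zero. We place a vortex along such a valley, so that any small inertia drives the particle uphill. The next lemma supplies the curve. Put
$$\beta=\frac{\log5}{\log29}<\frac12,\qquad \alpha=\frac12-\beta.$$

\begin{Lemma}\label{curve}
There is a smooth curve $\Gamma:[1,\infty)\to\R^3$ with $|\Gamma'(s)|\asymp s^\alpha$, $|\Gamma^{(k)}(s)|\leq C_ks^\alpha$ for $k\geq1$, $1+|\Gamma(s)|^2\asymp s$, and
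\begin{equation}\label{sep}
|\Gamma(s)-\Gamma(t)|\asymp s^\alpha\min\{s-t,(s-t)^\beta\}\qquad(1\leq t<s).
\end{equation}
In particular,
\begin{equation}\label{whit}
|s-t|\leq1+C|\Gamma(s)-\Gamma(t)|^2.
\end{equation}
\end{Lemma}
\begin{proof}
View the $3\times3\times3$ grid as three square layers. We describe two nearest neighbor paths that visit each of its points once. Both start at the center of the first layer and spiral through that layer to a corner.
\begin{itemize}
\item The first path moves to the second layer, snakes through it to the opposite corner, moves to the third layer, and spirals in to its center.
\item The second path moves straight to the third layer, spirals in to its center, and steps to the center of the second layer. It then runs through the seven remaining points of that layer.
\end{itemize}
The first path joins the centers of opposite faces, and the second joins the centers of adjacent faces.

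Take a cube with an entry face and a different exit face, and divide it into $5^3$ subcubes. Replace it by a chain of $29$ of them: the central subcube of the entry face, the $27$ interior subcubes, and the central subcube of the exit face. A rotation of one of the two paths orders the interior subcubes. Each new cube inherits an entry and an exit face, so we can iterate. After $k$ steps, rescale the smallest cubes to unit size. Their centers form a self-avoiding lattice path $P(1),\dots,P(29^k)$.

If $|i-j|\leq29^m$, then $P(i)$ and $P(j)$ lie in equal or consecutive cubes of side $5^m$. If $|i-j|\geq2\cdot29^m$ with $m\geq1$, they lie in distinct nonconsecutive cubes of that side. The retained subcubes of such a cube are at distance at least $5^{m-1}$ from every other cube of its size, except those across its entry and exit faces. Hence $|P(i)-P(j)|\asymp|i-j|^\beta$, uniformly in $k$. Translating to $P(1)=0$ and taking a diagonal subsequence, we obtain an infinite path with the same estimate.

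Interpolate it linearly, prolong its first edge backwards, and convolve with a smooth probability density supported in $[-1/10,1/10]$. The resulting curve $\Gamma_0$ has bounded derivatives of all positive orders, and
$$|\Gamma_0(s)-\Gamma_0(t)|\asymp\min\{|s-t|,|s-t|^\beta\}.$$
Indeed, on an interval of length at most $1/2$, its derivative is a convex combination of two fixed equal or orthogonal unit vectors. For $|s-t|\geq1/2$, the points of the polygon are at least $1/(2\sqrt2)$ apart, and smoothing moves each by at most $1/10$.

Finally, put $\Gamma=H\circ\Gamma_0$, where $H(x)=(1+|x|^2)^{\alpha/(2\beta)}x$. The matrix $DH(x)$ is symmetric with eigenvalues of order $(1+|x|)^{\alpha/\beta}$, and the higher derivatives are at most of this order. Integration along a segment gives
$$|H(x)-H(x')|\asymp(1+|x|+|x'|)^{\alpha/\beta}|x-x'|.$$
Since $1+|\Gamma_0(s)|\asymp s^\beta$ and $\alpha+\beta=1/2$, all the assertions follow.
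\end{proof}

\begin{Lemma}\label{escape}
There are a smooth function $U$ and a smooth field $b_0$ on $\R^3$ that satisfy \eqref{FP}, with $c|x|^2\leq U(x)\leq C(1+|x|^2)$ and with all derivatives of $b_0$ of positive order bounded, such that the following holds. For every sufficiently small $\mu>0$ there is a nonempty open set $D_\mu\subset\R^6$. From any state in $D_\mu$, with probability at least $1/2$, the solution of \eqref{N} with force $b_0$ satisfies $|x(t)|>1$ for all $t$ and $|x(t)|\to\infty$.
\end{Lemma}
\begin{proof}
{\it Step 1. A tube around the curve.} Let $\tau=\Gamma'/|\Gamma'|$, and let $n_1,n_2$ be an orthonormal normal frame solving $n_j'=-(n_j\cdot\tau')\tau$. All its derivatives are bounded. Put $w(s)=\delta s^\alpha$ and
$$\Psi(s,q)=\Gamma(s)+w(s)\big(q_1n_1(s)+q_2n_2(s)\big),\qquad s>1,\ |q|<2.$$
For small $\delta$ this map is injective. Indeed, if $x=\Psi(s,q)=\Psi(t,q')$ with $t<s$, then \eqref{sep} gives $s-t\leq C\delta$. The function $(x-\Gamma)\cdot\Gamma'$ vanishes at $t$ and $s$. Its derivative between them is $-|\Gamma'|^2+O(\delta s^{2\alpha})<0$, a contradiction.

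Also $\partial_s\Psi=\Gamma'+O(\delta s^\alpha)$. Fixing a small $\delta$, we conclude that $\Psi$ is a diffeomorphism onto its image, with all singular values of $D\Psi$ of order $w$. Its Jacobian satisfies $J=|\det D\Psi|\asymp w^3$, and its higher derivatives are $O(w)$.

Write $q=(r\cos\varphi,r\sin\varphi)$. We regard $s,r,w$ as functions of $x$ on the shell $\mathcal T=\{|r-1|<1/2\}$. Say that a function has order $m$ if its $k$th derivatives in $x$ are $O(w^{m-k})$ on $\mathcal T$, for all $k\geq0$. By the chain rule, $\nabla s$ and $\nabla r$ have order $-1$. Any function whose $(s,q)$-derivatives of all orders $k\geq0$ are $O(w^m)$ has order $m$. Moreover,
$$w|\nabla r|\geq1,\qquad|\nabla s\times\nabla r|\asymp w^{-2},\qquad|\nabla w|\leq C/s.$$

{\it Step 2. The potential.} The function $\ell(x)=\min_{t\geq1}(t^\alpha+|x-\Gamma(t)|)$ is $1$-Lipschitz and at least $1$. Let $t_x$ be a minimizer. There is a partition of unity $(\chi_i)$ with bounded overlap, with $\chi_i$ supported in $B(x_i,\ell(x_i)/2)$ and $|D^k\chi_i|\leq C_k\ell(x_i)^{-k}$ \cite[Theorem 1.4.10]{Hormander}. Define
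$$U_1=\sum_i\chi_i\,\big(t_{x_i}+\ell(x_i)^2\big).$$
For $x$ in the support of $\chi_i$, we have $\ell(x_i)\asymp\ell(x)$ and $|x-\Gamma(t_{x_i})|\leq C\ell(x)$. This gives $U_1\geq c|x|^2$. By \eqref{whit}, it also gives $|t_{x_i}-t_x|\leq C\ell(x)^2$. Since $\sum_iD^k\chi_i=0$ for $k\geq1$, we obtain
$$|D^kU_1|\leq C_k\ell^{2-k}\qquad(k\geq1).$$

On $\mathcal T$ we have $\ell\asymp w$. For the upper bound take $t=s$. For the lower bound, $t\geq s/2$ gives $t^\alpha\geq cw$, while $t<s/2$ gives $|x-\Gamma(t)|\geq cw$ by \eqref{sep} and the smallness of $\delta$. By \eqref{whit} again, $|U_1-s|\leq Cw^2$ on $\mathcal T$. Thus $U_1-s$ has order $2$.

Choose cutoffs $\chi(s,r)$ and $\chi_*(s,r)$ with values in $[0,1]$ and bounded derivatives. Let $\chi$ be supported in $\{s\geq2,\,|r-1|\leq1/3\}$ and equal $1$ near the support of $\chi_*$. Let $\chi_*=1$ near
$$\mathcal T_0=\{s\geq4,\ |r-1|\leq1/8\}.$$
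Set
$$U=(1-\chi)U_1+\chi\Big(s+\frac12w^2(r-1)^2\Big).$$
Then $U-U_1$ has order $2$, so $\nabla U$ has order $1$ on $\mathcal T$. All derivatives of $U$ of order at least two are bounded on $\R^3$. Since $s\geq c|x|^2$ on $\mathcal T$, the two quadratic bounds on $U$ follow.

\smallskip
{\it Step 3. The force.} Put $I=s+r$, and define
$$u=\chi_*\frac{w^3}{J}\,\partial_\varphi\Psi,\qquad
A=\chi_*\,(\nabla I\cdot\nabla r)\,\frac{\nabla I\times\nabla r}{|\nabla I\times\nabla r|^2},$$
both extended by zero. These fields have orders $1$ and $0$. Let
$$b_0=-\nabla U+u+\nabla U\times A-\frac12\curl A.$$
This field has order $1$ on $\mathcal T$, and its derivatives of positive order are bounded on $\R^3$. Near the support of $\chi_*$, the potential does not depend on $\varphi$. Hence
$$\dv(e^{-2U}u)=J^{-1}\partial_\varphi(\chi_*w^3e^{-2U})=0,\qquad
e^{-2U}\Big(\nabla U\times A-\frac12\curl A\Big)=-\frac12\curl(e^{-2U}A).$$
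This proves \eqref{FP}.

On $\mathcal T_0$ we have $\nabla U=w^2(r-1)\nabla r+O(1/w)$, because $w^2\leq Cs$. Thus
\begin{equation}\label{b0}
b_0=u+w^2(r-1)(\nabla r\times A-\nabla r)+O(1/w).
\end{equation}
The field $u$ is orthogonal to $\nabla s$ and $\nabla r$, and $\nabla I\cdot(\nabla r\times A)=\nabla I\cdot\nabla r$ by the choice of $A$. Therefore
\begin{equation}\label{dots}
b_0\cdot\nabla I=O(w^{-2}),\qquad b_0\cdot\nabla r=-w^2|\nabla r|^2(r-1)+O(w^{-2}).
\end{equation}
The function $I$ is constant on each circle with fixed $s$ and $r$, and $\partial_\varphi^2\Psi=-r\partial_r\Psi$. Differentiating twice along the circle gives $D^2I[\partial_\varphi\Psi,\partial_\varphi\Psi]=r$. So there is $c_1>0$ with
\begin{equation}\label{convex}
D^2I[u,u]\geq2c_1\qquad\mbox{on }\mathcal T_0.
\end{equation}

{\it Step 4. Escape.} Assume \eqref{quiet} with $\epsilon=\alpha/2$, and put $e=\bar v-b_0(x)$. We show that the inequalities
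\begin{equation}\label{boot}
|e|\leq C_1\mu w,\qquad|r-1|\leq C_2\mu,\qquad s(t)\geq\frac12s(0)+c_1\mu t
\end{equation}
persist for all time, if they are strict at time $0$ and $s(0)>S_\mu$. These initial states form the open set $D_\mu$. The constants are chosen in the order $C_1$, $C_2$, an upper bound for $\mu$, and finally $S_\mu\geq8$. We require $C_1\mu\leq1$ and $C_2\mu\leq1/8$.

While \eqref{boot} holds, the particle is in $\mathcal T_0$. By the third inequality and \eqref{quiet}, a large $S_\mu$ ensures that
\begin{equation}\label{small}
(1+|\eta(t)|)/w\leq\mu^2.
\end{equation}
Hence $|\dot x|+|\dot w|\leq Cw$, with $C$ independent of $C_1$, $C_2$ and $\mu$. By \eqref{ode}, $\dot e=-e/\mu-Db_0\,\dot x$. Where $e\neq0$, this gives
$$\frac d{dt}\frac{|e|}w\leq-\frac{|e|}{\mu w}+C.$$
For $C_1>C$, the first inequality in \eqref{boot} cannot become an equality. Next, $\dot x=b_0+e+\eta$, so \eqref{dots} and \eqref{small} give
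$$\dot r=-w^2|\nabla r|^2(r-1)+O((C_1+1)\mu).$$
Since $w|\nabla r|\geq1$, the second inequality cannot become an equality if $C_2$ is large.

By \eqref{b0}, \eqref{boot} and \eqref{small}, both $\dot x$ and $\bar v$ equal $u+O(\mu w)$. Consider
$$G=I(x)+\mu\nabla I(x)\cdot\bar v.$$
Using \eqref{ode}, and then \eqref{dots}, \eqref{convex}, \eqref{small} and $|D^2I|\leq Cw^{-2}$, we obtain for small $\mu$
$$\dot G=\nabla I\cdot b_0+\nabla I\cdot\eta+\mu D^2I[\dot x,\bar v]\geq2c_1\mu-C\mu^2\geq c_1\mu.$$
Since $|G-s|\leq C$, it follows that $s(t)\geq s(0)-2C+c_1\mu t$. For large $S_\mu$, the third inequality also remains strict. Thus \eqref{boot} holds for all time. Finally, $|x|^2\asymp s$ in the tube for large $s$, which gives both conclusions.
\end{proof}

\begin{Theorem}\label{space}
For every $d\geq3$ there are a model \eqref{model} and $\mu_0>0$ with the following properties. The density of $\pi$ lies between $ce^{-C|x|^2}$ and $Ce^{-c|x|^2}$, so A1--A4 and G hold. Nevertheless, for every $0<\mu\leq\mu_0$:
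\begin{itemize}
\item[(a)] Under every parameter value, $|x(t)|+|v(t)|\to\infty$ almost surely. In particular, \eqref{N} has no invariant probability.
\item[(b)] There is $p_\mu>0$, depending also on the initial law, such that every estimator $\hat\vartheta$ based on the entire trajectory satisfies
$$\max_{\vartheta\in\{0,1\}}\P^\mu_\vartheta\big(|\hat\vartheta-\vartheta|\geq1/2\big)\geq p_\mu.$$
\end{itemize}
\end{Theorem}
\begin{proof}
Let $d=3$, and take $U$ and $b_0$ from Lemma \ref{escape}. Put $g=e^{2U}\curl\psi$, where $\psi$ is a smooth field supported in the unit ball and $\curl\psi\not\equiv0$. Then \eqref{FP} holds for every $\vartheta$, which gives the bounds on the density. The escaping trajectories of Lemma \ref{escape} never meet the support of $g$. They are therefore the same for all $\vartheta$.

(a) Let $E=\{|x(t)|\to\infty\}$, let $K\subset\R^6$ be compact, and let $\tau_n$ be the first time $t\geq n$ at which $(x,v)\in K$. By Lemmas \ref{basic}(ii) and \ref{escape}, $c_K=\inf_{z\in K}\P_z(E)>0$. The strong Markov property gives
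$$c_K\,\P(\tau_n<\infty)\leq\P(E\cap\{\tau_n<\infty\})\longrightarrow0.$$
So the process almost surely leaves each compact set for good.

(b) The path laws on $[0,1]$ for $\vartheta=0$ and $\vartheta=1$ are equivalent. By Lemma \ref{basic}(ii), their minimum gives a positive mass, say $4p_\mu$, to the event $\{(x(1),v(1))\in D_\mu\}$. From each state in $D_\mu$, the two laws of the future have a common part of mass at least $1/2$. Thus $\P_0^\mu$ and $\P_1^\mu$ dominate a common measure of mass $2p_\mu$. Every real number is at distance at least $1/2$ from $0$ or from $1$. The two error probabilities therefore sum to at least $2p_\mu$.

For $d>3$, add the force $-x_j$ in each coordinate $j>3$. The added coordinates have a Gaussian stationary law and do not affect the first three. Their equations do not involve $\vartheta$, so the same proof applies.
\end{proof}

Hence all three conclusions of Theorem \ref{positive} fail in both examples. This does not contradict \cite{HDC}, where the mass tends to zero first, and $p_\mu$ is not claimed to be uniform in $\mu$. It shows that for $d\geq2$ no estimator and no sampling design can guarantee consistency at a fixed small mass under A1--A4 alone. Gaussian tails remove the obstruction when $d=2$, and do not remove it when $d\geq3$.

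\end{document}
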